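\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pf}{\medskip\noindent\textit{Proof}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Wide and shallow neural networks are\\ asymptotically convex up to homotopy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a shallow network with fixed output weights, we show that the map from
parameters to outputs is a homotopy equivalence with a convex set, through
homotopies that barely move the output. If the largest output weight is $\kappa$
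and each unit is a Lipschitz map from the unit ball of $\R^p$ to a Hilbert space,
the worst case error has the exact order $\min(1,p\kappa)^{(p+2)/(3p)}$. It follows
that every sublevel set of the mean square error contracts to a point inside a
slightly higher one. For Minkowski sums of epigraphs we obtain a similar theorem
with optimal constants.
\end{abstract}

\section{Introduction}

The set of outputs of a shallow network is a Minkowski sum, and long Minkowski sums
are nearly convex \cite{Starr,Fradelizi}. Borkar and Pandit \cite{BP} apply this to
a network of $2N+1$ units with output weights proportional to $\alpha^{|i|}$. Their
main theorem says that, as $N\uparrow\infty$ and then $\alpha\uparrow1$, the
minimizers of the error approach those of a convex minorant. The same effect gives
quantitative bounds on duality gaps, for separable programs \cite{AE,UB,BT} and for
networks \cite{ZSS}. These results concern the image of the parameter space. They do
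not tell us how the parameters with a given output, or a given loss, are joined to
one another.

We prove that the parametrization itself is nearly convex in the following sense.
Every point of the convex hull of the units can be approximated by a network chosen
continuously. Moreover, the entire parameter space can be deformed onto these chosen
networks while every output stays almost fixed. Let $\kappa$ be the largest output
weight, which is of order $1-\alpha+1/N$. For outputs in dimension $m$, the error is
at most $(m+1)\kappa$ times the diameter of the range of a unit, and the best
constant lies between $m-1$ and $m+1$ in every norm. For Lipschitz units with $p$
parameters and outputs in a Hilbert space, the worst case error is
\[
\min(1,p\kappa)^{(p+2)/(3p)}
\]
up to absolute constants, for all $p$, $N$ and $\alpha$. In these two settings the
Hausdorff distance to the convex hull is $O(\sqrt m\,\kappa)$ \cite{Starr} and
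$O(\sqrt\kappa)$ (by Maurey's sampling argument, see \cite{Barron}). So for large
$m$, and for $p>4$, the parametrization can become convex more slowly than its image.

The closest results on loss landscapes are about paths. With a trainable output
layer, there are no spurious valleys, and sublevel sets are connected, once the width
exceeds a threshold set by the sample size or an intrinsic dimension
\cite{VBB,Nguyen}. Below such thresholds there are bounds on the barrier between two
points, for ReLU networks \cite{FB,Baturin} and for solutions found by SGD \cite{SM}.
For instance, \cite{Baturin} obtains a barrier $O(n^{-1/(d+1)})$ near the optimum for
regularized ReLU networks of width $n$ with $d\ge2$ inputs. Our model keeps the
output weights fixed, as in \cite{BP}, and allows arbitrary continuous units. Our
conclusion covers paths, loops and families of every higher dimension at once, and
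one deformation serves all Lipschitz losses. Continuous choice of parameters has been
studied in approximation theory \cite{DHM}, for linear programs \cite{WW} and for
nonatomic vector measures \cite{Samet}. To our knowledge, the deformation and the
sharp rates are new.

Section II fixes notation and lists the results that we quote. Section III proves a
deformation version of the Shapley--Folkman lemma and applies it to epigraphs.
Section IV proves the main theorem, and Section V gives its consequences for the
Least Mean Square criterion.

\section{Notation}

The following conventions are used throughout.

\begin{enumerate}
\item $D\subset\R^p$ is a nonempty compact convex set, $|\cdot|$ is the Euclidean
norm, and $C$ is a positive absolute constant that may change from line to line.

\item For $N\ge1$ and $\alpha\in(0,1]$, the output weights are
$K_N^\alpha(i)=\kappa\alpha^{|i|}$, $|i|\le N$, with $\kappa$ chosen so that they
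sum to $1$. The case $\alpha=1$ is that of equal weights. We put $n=2N+1$, relabel
the weights as $\kappa=w_1\ge\dots\ge w_n$, and set
$W_k=\sum_{i\le\min(k,n)}w_i\le k\kappa$. Summing the geometric series gives
\begin{equation}\label{kappa}
\max\Big(\frac{1-\alpha}{2},\frac1{2N+1}\Big)\le\kappa\le 1-\alpha+\frac1{N+1}.
\end{equation}
Thus $\kappa\to0$ exactly when $N\to\infty$ and $\alpha\to1$, in any manner.

\item A unit is a continuous map $f:D\to V$ into a real Banach space. One should
think of $f(\beta)$ as the function $x\mapsto f_\beta(x)$, or as the list of its
values on a data set. We put $Q=\overline{co}\,f(D)$, which is compact, and
$\delta=\diam f(D)$. The network is the map
\[
F:D^n\to Q,\qquad F(B)=\sum_{i=1}^n w_if(\beta_i),\qquad B=(\beta_1,\dots,\beta_n).
\]

\item An \textit{$\epsilon$-section} is a continuous map $\sigma:Q\to D^n$ with
$\|F(\sigma(y))-y\|\le\epsilon$ for all $y\in Q$. We call $F$ an
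\textit{$\epsilon$-equivalence} if there are an $\epsilon$-section $\sigma$ and a
homotopy $H_t:D^n\to D^n$, $0\le t\le1$, with
\[
H_0=\mathrm{id},\qquad H_1=\sigma\circ F,\qquad
\|F(H_t(B))-F(B)\|\le\epsilon\quad\text{for all }B,t.
\]
This notion comes from controlled topology \cite{CF}. We write $\varepsilon_0(f)$
for the infimum of the $\epsilon$ for which an $\epsilon$-section exists, and
$\varepsilon(f)$ for the infimum of those for which $F$ is an
$\epsilon$-equivalence. The Hausdorff distance from $F(D^n)$ to $Q$ is at most
$\varepsilon_0(f)$, and $\varepsilon_0(f)\le\varepsilon(f)$.

\item For continuous $g:D\to\R$, $g_*$ is the largest convex function below $g$.

\item For a finite set $S$, $\cP$ is the simplex of probability vectors on $S$. For
$\lambda\in\R^S$ and a vector valued function $q$ on $S$, we write
$\lambda[q]=\sum_z\lambda(z)q(z)$.
\end{enumerate}

\medskip
We use three classical facts from topology and one from Banach space theory.

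\begin{theorem}\label{top}
(i) (Poincar\'e--Miranda) A continuous map $\chi:[-1,1]^k\to\R^k$ has a zero if, for
each $j$, $\pm\chi_j\ge0$ on the face $u_j=\pm1$.

(ii) (Lebesgue) If no point lies in more than $k$ members of a finite open cover of
$[-1,1]^k$, then some member meets two opposite faces.

(iii) (Borsuk--Ulam) If $l<k$, every continuous odd map from the unit sphere of a
norm on $\R^k$ to $\R^l$ has a zero.
\end{theorem}

\begin{theorem}[Carl and Pajor \cite{CP}]\label{cp}
Let $U$ be a linear map from $\ell_1^M$ to a Hilbert space, and let $k\ge1$. There is
a subspace of codimension less than $k$ on which $U$ has norm at most
$C\|U\|\sqrt{\log(1+M/k)/k}$.
\end{theorem}

\section{Deformation of Minkowski sums and epigraphs}

We start with sums of finite sets. Fix a finite set $S$ and functions
$a_i:S\to\R^m$ and $c_i:S\to\R$, $1\le i\le n$. For $0\le k\le n$ and
$\mu=(\mu_1,\dots,\mu_k)\in\cP^k$, put
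\[
A\mu=\sum_{i\le k}\mu_i[a_i],\qquad c(\mu)=\sum_{i\le k}\mu_i[c_i].
\]
The polytope $E_k=A(\cP^k)$ is the convex hull of $a_1(S)+\dots+a_k(S)$, with
$E_0=\{0\}$. For $y\in E_k$, consider the linear program
\begin{equation}\label{lp}
v_k(y)=\min\{c(\mu):\mu\in\cP^k,\ A\mu=y\}.
\end{equation}
Call the costs $(c_i)$ \textit{generic} if \eqref{lp} has a unique minimizer $s_k(y)$
for all $k$ and $y$. The next lemma is standard. It combines the lifting theorem of
\cite{WW} with the linear programming proof of the Shapley--Folkman lemma.

\begin{lemma}\label{lift}
Generic costs are dense. For generic costs, each $s_k$ is continuous, and all but at
most $m$ components of $s_k(y)$ are point masses.
\end{lemma}

\pf The feasible set of \eqref{lp} consists of the nonnegative solutions of $k+m$
linear equations whose matrix does not depend on $y$. The direction of an edge of
this polytope is determined by the support of an interior point of the edge. Hence
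only finitely many edge directions occur as $k$ and $y$ vary. Costs that vanish on
none of them are generic, and such costs are dense.

The epigraph of $v_k$ is a projection of a polyhedron. So $v_k$ is convex and
piecewise affine, and in particular continuous, on $E_k$. The graph
$\{(y,\mu):A\mu=y,\ c(\mu)=v_k(y)\}$ of $s_k$ is therefore compact, and $s_k$ is
continuous. Finally, $s_k(y)$ is a vertex, so it has at most $k+m$ nonzero entries.
Each of its $k$ components accounts for at least one.
\epf

The key step is to deform all of $\cP^n$ onto the image of $s_n$. Straight segments
will not do, because they may mix all $n$ components at the same time. We absorb one
component at a time instead.

\begin{theorem}\label{sweep}
For generic costs there is a homotopy $h_t:\cP^n\to\cP^n$ from the identity to
$s_n\circ A$ along which $A$ is constant and $c$ is nonincreasing. For each $t$ there
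is a $k$ such that $h_t(\mu)$ has the form
\begin{equation}\label{form}
\big(s_{k-1}(y),\ \lambda,\ \mu_{k+1},\dots,\mu_n\big),\qquad
y\in E_{k-1},\ \lambda\in\cP .
\end{equation}
In particular, if all $\mu_i$ are point masses, then so are all but at most $m+1$
components of $h_t(\mu)$.
\end{theorem}

\pf Put $y_k=\sum_{i\le k}\mu_i[a_i]$, and let $\nu_k$ be the last component of
$s_k(y_k)$. The other components of $s_k(y_k)$ are optimal for their own sum, since
otherwise we could lower the cost. By uniqueness,
\begin{equation}\label{bellman}
s_k(y_k)=\big(s_{k-1}(y_k-\nu_k[a_k]),\ \nu_k\big).
\end{equation}
For $0\le t\le1$ let $\lambda_t=(1-t)\mu_k+t\nu_k$, and define stage $k$ to be
\[
t\mapsto\big(s_{k-1}(y_k-\lambda_t[a_k]),\ \lambda_t,\ \mu_{k+1},\dots,\mu_n\big).
\]
The argument of $s_{k-1}$ lies in $E_{k-1}$ at $t=0$ and at $t=1$, hence for all $t$
by convexity. The stage is continuous in $(\mu,t)$ and preserves $A$. It starts at
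$(s_{k-1}(y_{k-1}),\mu_k,\dots,\mu_n)$, and by \eqref{bellman} it ends at
$(s_k(y_k),\mu_{k+1},\dots,\mu_n)$. The cost of its first $k$ components is
\[
v_{k-1}(y_k-\lambda_t[a_k])+\lambda_t[c_k].
\]
This is convex in $t$ and takes its least value $v_k(y_k)$ at $t=1$, so it is
nonincreasing. Run the stages $k=1,\dots,n$ in succession.
\epf

We now pass from $\cP^n$ to $D^n$ by a construction that will be used twice. Let
$\eta>0$ and finitely many continuous functions $q$ on $D$ be given. Choose
$\theta>0$ so that each $q$ varies by at most $\eta$ between points at distance at
most $\theta$. Choose a finite set $S\subset D$ such that the open balls of radius
$\theta$ about its points cover $D$. Let $\psi(\beta)\in\cP$ be proportional to
$z\mapsto(\theta-|\beta-z|)_+$, and let $b(\lambda)=\sum_z\lambda(z)z\in D$. Then
$\psi$ is continuous, $|b(\psi(\beta))-\beta|\le\theta$, and
\begin{equation}\label{net}
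\|\psi(\beta)[q]-q(\beta)\|\le\eta,\qquad
\|q(b(\psi(\beta)))-\psi(\beta)[q]\|\le2\eta .
\end{equation}
We apply $\psi$ and $b$ to $n$-tuples componentwise.

Suppose that we also have functions $a_i$ and generic costs $c_i$ on $S$, a compact
set $E$, and continuous maps $G:D^n\to E$ and $\nu:E\to\cP^n$. Define
\begin{equation}\label{sigma}
\sigma(y)=b\big(s_n(A\nu(y))\big),\qquad \mu^t=(1-t)\psi(B)+t\,\nu(G(B)).
\end{equation}
Let $H$ be the homotopy from the identity to $\sigma\circ G$ that follows, in turn,
the three paths
\begin{equation}\label{H}
(1-t)B+t\,b(\psi(B)),\qquad b\big(h_t(\psi(B))\big),\qquad b\big(s_n(A\mu^t)\big).
\end{equation}
On the first path each $\beta_i$ moves by at most $\theta$. Call $\mu\in\cP^n$
\textit{admissible} if it has the form \eqref{form} with $\mu_{k+1},\dots,\mu_n$ in
the range of $\psi$. Values of $s_n$ are admissible by \eqref{bellman}. So every
point of the last two paths is $b(\mu)$ for an admissible $\mu$ with
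\begin{equation}\label{track}
A\mu=A\mu^t\quad\text{and}\quad c(\mu)\le c(\mu^t)\qquad\text{for some }t\in[0,1].
\end{equation}
On the second path this holds with $t=0$, by Theorem \ref{sweep}.

The first application is to epigraphs. Let $g_i:D\to\R$ be continuous, let
$L_i:\R^p\to\R^m$ be linear, and put
\[
\Phi(B)=\sum_iw_ig_i(\beta_i),\qquad M(B)=\sum_iw_iL_i\beta_i,\qquad
\rho=\max_i\,\sup_D\,\big(g_i-(g_i)_*\big).
\]
The set $\{(M(B),\Phi(B)):B\in D^n\}$ is a weighted Minkowski sum. For
$y\in E:=M(D^n)$, let $\Phi_*(y)$ be the least $r$ such that $(y,r)$ lies in the
convex hull of this set. The hull is compact, so $\Phi_*$ is convex and lower
semicontinuous. Also $\Phi_*\circ M\le\Phi$.

\begin{theorem}\label{epi}
For every $\eta>0$ there are a continuous $\sigma:E\to D^n$ and a homotopy $H$ from
the identity to $\sigma\circ M$ such that, for all $y$, $B$ and $t$,
\begin{align}
|M(\sigma(y))-y|&\le\eta, & \Phi(\sigma(y))&\le\Phi_*(y)+\rho W_m+\eta,\label{e1}\\
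|M(H_t(B))-M(B)|&\le\eta, & \Phi(H_t(B))&\le\Phi(B)+\rho W_{m+1}+\eta.\label{e2}
\end{align}
For no $m\ge1$, $N$ and $\alpha$ can either $W_m$ or $W_{m+1}$ be replaced by a
smaller number.
\end{theorem}

\pf Carry out the construction for the functions $g_i$ and $L_i$, with $G=M$. Take
$a_i=w_iL_i$ and generic costs with $|c_i-w_ig_i|\le w_i\eta$ on $S$. Then
$A\mu=M(b(\mu))$, and \eqref{net} gives $|A\psi(B)-M(B)|\le\eta$ and
$c(\psi(B))\le\Phi(B)+2\eta$.

Given $y_0\in E$, write $(y_0,\Phi_*(y_0))$ as a convex combination of points
$(M(B_j),\Phi(B_j))$. The same combination $\nu$ of the $\psi(B_j)$ satisfies
\begin{equation}\label{nu}
|A\nu-y|<3\eta,\qquad c(\nu)<\Phi_*(y)+3\eta
\end{equation}
at $y=y_0$. By lower semicontinuity it does so for all $y$ near $y_0$. The conditions
\eqref{nu} are convex in $\nu$, so a partition of unity yields a continuous map
$\nu:E\to\cP^n$ that satisfies them at every $y$. Define $\sigma$ and $H$ by
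\eqref{sigma} and \eqref{H}. Then $|A\mu^t-M(B)|\le3\eta$ and
$c(\mu^t)\le\Phi(B)+3\eta$.

For $\lambda\in\cP$, Jensen's inequality for $(g_i)_*$ gives
$g_i(b(\lambda))-\lambda[g_i]\le\rho$. The left side is $0$ for a point mass, and at
most $2\eta$ for $\lambda$ in the range of $\psi$. By Lemma \ref{lift}, an admissible
$\mu$ therefore satisfies
\[
\Phi(b(\mu))\le c(\mu)+\rho W_{m+1}+3\eta,
\]
and a value of $s_n$ satisfies this with $W_m$ in place of $W_{m+1}$. Together with
\eqref{track} and \eqref{nu}, this proves \eqref{e1} and \eqref{e2} with $6\eta$ in
place of $\eta$, which suffices.

To see that $W_m$ is optimal, take $D=[-1,1]^m$, let each $L_i$ be the identity, and
let $g_i(u)=1-\min_j|u_j|$. Then $\rho=1$ and $\Phi_*=0$. Let $\eta<w_n$ and
$k=\min(m,n)$. For $y\in[-1,1]^k\times\{0\}$ and $j\le k$, let $\chi_j(y)$ be the
$j$th coordinate of the $j$th component of $\sigma(y)$. If $y_j=\pm1$, the first
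inequality in \eqref{e1} forces $w_j(1\mp\chi_j(y))\le\eta$, so $\pm\chi_j(y)>0$. By
Theorem \ref{top}(i), $\chi(y)=0$ for some $y$. There $\Phi(\sigma(y))\ge W_m$.

For $W_{m+1}$ we may assume $m<n$, since otherwise the example for $m=n-1$ applies.
Take $D=[-1,1]$, $g_i(u)=1-|u|$ and $M(B)=(\beta_j-\beta_{m+1})_{j\le m}$. The points
$\pm(1,\dots,1)$ have $M=0$ and $\Phi=0$, and $H$ carries both to $\sigma(0)$. So one
of the two paths passes through $\beta_{m+1}=0$. There $|\beta_j|\le\eta$ for
$j\le m$, and $\Phi\ge(1-\eta)W_{m+1}$.
\epf

The setting of \cite{BP} is the case $L_i=\mathrm{id}$ and $g_i=g+\xi_i$, where the
noise values $\xi_i$ are constants. Put $\bar\xi=\sum_iw_i\xi_i$.

\begin{corollary}\label{source}
In this case $\Phi_*=g_*+\bar\xi$. For every $r$, the map $M$ sends $\{\Phi\le r\}$
into the convex set $\{\Phi_*\le r\}$, and $\sigma$ sends that set into
$\{\Phi\le r+p\kappa\rho+\eta\}$. The composite is homotopic to the inclusion inside
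$\{\Phi\le r+(p+1)\kappa\rho+\eta\}$, by a homotopy that moves $M$ by at most $\eta$.
\end{corollary}

\pf The set $\{(M(B),\Phi(B))\}$ contains the graph of $g+\bar\xi$ and lies in the
convex hull of that graph. This identifies $\Phi_*$. The rest is Theorem \ref{epi}
with $m=p$.
\epf

\begin{remark}
At the lowest level $r=\min\Phi=\min\Phi_*$, the assertion about $M$ says that the
weighted mean of each minimizer of $\Phi$ lies in $Argmin(g_*)$. This is the main
theorem of \cite{BP}, for finite $N$ and $\alpha$. For a single $y$, with no
continuity required, \eqref{e1} is a duality gap bound of the kind proved in
\cite{AE,UB}.
\end{remark}

\section{Main result}

We return to the network $F$. The plan is to hold a few linear measurements of the
output fixed during the deformation. More measurements determine the output better,
but they leave more units in transit. The first lemma separates these two errors.

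\begin{lemma}\label{transfer}
Let $S$ and $\psi$ be constructed as above for $\eta$ and $f$. Let $a:S\to\R^m$, put
$a_i=w_ia$, and fix generic costs. Suppose that
\begin{enumerate}
\item[(i)] $\|\lambda[f]-\lambda'[f]\|\le\gamma$ whenever $\lambda,\lambda'\in\cP$
and $\lambda[a]=\lambda'[a]$;
\item[(ii)] $\sum_{i\le k}w_i\|f(b(\mu_i))-\mu_i[f]\|\le\Gamma$ whenever $\mu$ is a
value of some $s_k$.
\end{enumerate}
Then $\varepsilon(f)\le\gamma+\Gamma+\kappa\delta+4\eta$. Condition (ii) always holds
with $\Gamma=m\kappa\delta$.
\end{lemma}

\pf Put $\bar F(\mu)=\sum_iw_i\mu_i[f]$. By \eqref{net}, the convex set
$\bar F(\cP^n)$ comes within distance less than $2\eta$ of each point of $Q$. A
partition of unity gives a continuous $\nu:Q\to\cP^n$ with
$\|\bar F(\nu(y))-y\|<2\eta$. Define $\sigma$ and $H$ by \eqref{sigma} and \eqref{H},
with $G=F$. Then $\|\bar F(\mu^t)-F(B)\|\le2\eta$.

If $A\mu=A\mu'$, then (i), applied to $\sum_iw_i\mu_i$ and $\sum_iw_i\mu'_i$, gives
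$\|\bar F(\mu)-\bar F(\mu')\|\le\gamma$. Next,
$\|f(b(\lambda))-\lambda[f]\|\le\delta$ for every $\lambda\in\cP$. So (ii) and
\eqref{net} give
\[
\|F(b(\mu))-\bar F(\mu)\|\le\Gamma+\kappa\delta+2\eta
\]
for admissible $\mu$. By \eqref{track}, adding the three bounds controls the last two
paths in \eqref{H}. On the first path $F$ moves by at most $\eta$. The same three
bounds, with $\nu(y)$ in place of $\mu^t$, control $\|F(\sigma(y))-y\|$. The last
assertion follows from Lemma \ref{lift}, because point masses contribute nothing
to (ii).
\epf

The next two lemmas use a hierarchy of nets. Let $S$ be a finite subset of the unit
ball of $\R^p$. For $j\ge0$, let $S_j$ be a maximal subset of $S$ with pairwise
distances greater than $2^{1-j}$. Then $|S_0|=1$, we have $S_j=S$ for large $j$, and
comparison of volumes gives $|S_j|\le2^{(j+1)p}$. Let $P_j:S_j\to S_{j-1}$ be a
nearest point map, so that $|z-P_jz|\le2^{2-j}$. Define $\pi_j:S\to S_j$ by
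$\pi_j=\mathrm{id}$ for large $j$ and $\pi_{j-1}=P_j\circ\pi_j$. Then
$|z-\pi_jz|\le2^{2-j}$, so the fibres of $\pi_j$ have diameter at most $2^{3-j}$.

For fixed $p$, the following is a known bound on Gelfand numbers of convex hulls
\cite{CKP}. We give the chaining argument because we need the dependence on $p$.

\begin{lemma}\label{gelfand}
Let $f$ be a $1$-Lipschitz map from $S$ to a Hilbert space. For each $m\ge1$ there is
a map $a:S\to\R^{3m}$ for which condition (i) holds with
$\gamma=C\sqrt{p/m}\;m^{-1/p}$.
\end{lemma}

\pf Let $j_0$ be the least positive integer with $2^{(j_0+1)p}>m$. Then
\[
|S_{j_0-1}|\le m,\qquad 2^{j_0p}\le2^pm,\qquad 2^{-j_0}<2m^{-1/p}.
\]
Let $U_j$ be the operator on $\ell_1(S_j)$ that sends the basis vector $z$ to
$f(z)-f(P_jz)$. Its norm is at most $2^{2-j}$. For $j=j_0+l$ with $l\ge0$, apply
Theorem \ref{cp} with $k=\lceil2^{-l}m\rceil$. Here
$|S_j|/k\le2^{(l+2)p+l}\le2^{2(l+1)p}$. So there is a subspace $X_j$, of codimension
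less than $2^{-l}m$, on which $U_j$ has norm at most $C2^{-j}\sqrt{(l+1)2^lp/m}$.

For $\xi\in\R^S$, let $\xi_j\in\ell_1(S_j)$ be its push-forward under $\pi_j$. The
requirements $\xi_{j_0-1}=0$ and $\xi_j\in X_j$ for $j\ge j_0$ amount to at most $3m$
linear equations. Write them as $\xi[a]=0$. If $\xi=\lambda-\lambda'$ satisfies them,
then $\|\xi_j\|_1\le2$, and telescoping gives
\[
\|\xi[f]\|=\Big\|\sum_{j\ge j_0}U_j\xi_j\Big\|
\le C2^{-j_0}\sqrt{p/m}\,\sum_{l\ge0}2^{-l/2}\sqrt{l+1}
\le C\sqrt{p/m}\;m^{-1/p}.
\]
\epf

The general bound $\Gamma=m\kappa\delta$ is too weak for the sharp rate. We improve
it by choosing costs that make most units in transit mix only nearby points. The
ordering used is a discrete space-filling curve, as in the travelling salesman
heuristic of \cite{PB}.

\begin{lemma}\label{order}
Let $D$ lie in the unit ball, let $f$ be $1$-Lipschitz, and let $a:S\to\R^m$ be
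arbitrary. There are generic costs for which condition (ii) holds with
$\Gamma=64\kappa m^{1-1/p}$.
\end{lemma}

\pf We first order $S$ so that
\begin{equation}\label{curve}
\sum_i\diam T_i\le64m^{1-1/p}
\end{equation}
for every list of at most $m$ nonempty sets $T_i\subset S$ with
$\max T_i\le\min T_{i+1}$. For $p=1$ the usual order does this. For $p\ge2$, order
each $S_j$ arbitrarily, and order $S$ lexicographically by $(\pi_1z,\pi_2z,\dots)$.
The fibres of each $\pi_j$ are then intervals. A set $T_i$ of diameter greater than
$2^{3-j}$ straddles a gap between consecutive fibres of $\pi_j$, and no two sets of
the list straddle the same gap. Hence there are fewer than $2^{(j+1)p}$ such sets.

For $l\ge2^p$, take the largest $j$ with $2^{(j+1)p}\le l$. The $l$th largest
diameter is then at most $2^{3-j}\le32l^{-1/p}$. The bound $32l^{-1/p}$ also holds for
$l<2^p$, since all diameters are at most $2$. Summing over $l\le m$ gives
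\eqref{curve}.

Let $\mathrm{rk}(z)$ be the position of $z$ in this order. Choose generic costs with
\[
|c_i(z)/w_i+i\,\mathrm{rk}(z)|<1/4 .
\]
Let $\mu=s_k(y)$ and $i<j\le k$. Suppose that $z\in\supp\mu_i$, $z'\in\supp\mu_j$ and
$z>z'$. For small $t>0$, move mass $t/w_i$ from $z$ to $z'$ in $\mu_i$, and mass
$t/w_j$ from $z'$ to $z$ in $\mu_j$. This preserves $A\mu$, because $a_i=w_ia$. It
changes the cost by less than
\[
t\,\big(1-(j-i)(\mathrm{rk}(z)-\mathrm{rk}(z'))\big)\le0,
\]
which contradicts optimality. So $\max\supp\mu_i\le\min\supp\mu_j$, and \eqref{curve}
applies to the at most $m$ supports that are not single points. It remains to note
that $w_i\le\kappa$ and $\|f(b(\mu_i))-\mu_i[f]\|\le\diam\supp\mu_i$.
\epf

For the lower bounds, $D$ is the unit ball. We use units whose range is a star, so
that a unit can change arms only by passing through the centre. Let $Z$ be a finite
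set of vectors and put $\ell=\frac12|Z|^{-1/p}$. By comparison of volumes, there are
points $\beta^z\in D$, $z\in Z$, at mutual distances at least $2\ell$. Define
\[
\varphi_z(\beta)=\Big(1-\frac{|\beta-\beta^z|}{\ell}\Big)_+,\qquad
\tau(\beta)=\sum_z\varphi_z(\beta),\qquad x(\beta)=\sum_z\varphi_z(\beta)z .
\]
At each $\beta$ at most one $\varphi_z$ is nonzero, and the triangle inequality gives
\begin{equation}\label{bump}
\sum_z|\varphi_z(\beta)-\varphi_z(\beta')|\le|\beta-\beta'|/\ell .
\end{equation}
Given a set $I$ of indices, we record the arms used by these units in the sets
\[
\Lambda_t(B)=\{(i,z)\in I\times Z:\varphi_z(\beta_i)>t\},\qquad 0<t<1 .
\]
They decrease with $t$, and each $i$ occurs at most once in each of them.

\begin{lemma}\label{lowfin}
Let $\dim V=m\ge2$ and $0<\zeta<1$. There is a Lipschitz map $f:D\to V$ with
$\delta\le1/\zeta$ such that $\varepsilon_0(f)\ge\zeta(m-1)\kappa$ whenever $\kappa$
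is small enough.
\end{lemma}

\pf Put $k=m-1$ and $Z=\{-1,1\}^k$. Choose $e\in V$ and a functional $e^*$ with
$\|e\|=\|e^*\|=e^*(e)=1$. Let $f=\tau e+Tx$, where $T:\R^k\to\ker e^*$ is an
isomorphism of norm so small that $\delta\le1/\zeta$. Then $e+Tu\in Q$ for
$u\in[-1,1]^k$. Suppose that $\sigma$ is a $\zeta k\kappa$-section, and write
$B(u)=\sigma(e+Tu)=(\beta_i)$. Applying $e^*$ and the other coordinate functionals,
we get
\begin{equation}\label{coord}
\sum_iw_i(1-\tau(\beta_i))\le\zeta k\kappa,\qquad
\Big|\sum_iw_ix(\beta_i)-u\Big|\le C_1\kappa,
\end{equation}
where $C_1$ does not depend on $N$ or $\alpha$. Let $I=\{i:w_i>\zeta\kappa\}$. By the
first inequality, fewer than $k$ indices $i\in I$ have $\tau(\beta_i)=0$.

For $\Lambda\subset I\times Z$ with $|\Lambda|>|I|-k$, let $O_\Lambda$ be the set of
$u$ such that $\Lambda_t(B(u))=\Lambda$ for all $t$ in some nonempty open interval.
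These sets are open, and taking $t$ small shows that they cover the cube. The sets
$\Lambda$ that occur for a given $u$ are nested and have sizes between $|I|-k+1$ and
$|I|$, so there are at most $k$ of them. By Theorem \ref{top}(ii), some $O_\Lambda$
meets both faces $u_j=\pm1$ for some $j$.

On the face $u_j=1$, \eqref{coord} gives $\sum_iw_i(1-x_j(\beta_i))\le C_1\kappa$.
All terms are nonnegative, and each $(i,z)\in\Lambda$ with $z_j=-1$ contributes more
than $\zeta\kappa$. So there are at most $C_1/\zeta$ such pairs. The opposite face
gives the same bound for $z_j=1$. Thus $|I|\le k+2C_1/\zeta$. But $|I|\to\infty$ as
$\kappa\to0$, by \eqref{kappa}.
\epf

The use of the Borsuk--Ulam theorem against continuous approximation schemes goes
back to \cite{DHM}. Here we apply it with the number of units in transit in place of
the number of parameters. Put $\omega=\min(1,p\kappa)$.

\begin{lemma}\label{lowhil}
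For all $p$, $N$ and $\alpha$ there is a $1$-Lipschitz map $f$ from $D$ to a
Euclidean space with $\varepsilon_0(f)\ge C^{-1}\omega^{(p+2)/(3p)}$.
\end{lemma}

\pf Put $r=\lceil12\omega^{-2/3}\rceil\le13\omega^{-2/3}$. Take a $\frac12$-net of the
unit sphere of $\R^p$ with at most $5^p$ points. Its support function is at least
$\frac12$ on the sphere, so its convex hull contains the ball of radius $\frac12$.
Let $Z\subset(\R^p)^r$ consist of the vectors with one block in this net and all
other blocks zero. Then $|Z|\le r5^p$, so $\ell\ge\omega^{2/(3p)}/130$. By
\eqref{bump}, the map $f=(\ell/\sqrt2)(x,\tau)$ is $1$-Lipschitz. It suffices to show
that any $\epsilon$-section $\sigma$ for the unscaled unit $(x,\tau)$ has
\begin{equation}\label{goal}
\epsilon\ge\min\Big(\frac{\kappa pr}{256},\frac1{16\sqrt r}\Big),
\end{equation}
because the right side is at least $\omega^{1/3}/64$. So assume
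$\epsilon\le\kappa pr/256$.

Let $\Sigma=\{u\in(\R^p)^r:\max_j|u_j|=1\}$. For $u\in\Sigma$ the point $(u/(2r),1)$
lies in $Q$. Its image $B(u)=(\beta_i)$ under $\sigma$ satisfies
\begin{equation}\label{sec}
\sum_iw_i(1-\tau(\beta_i))\le\epsilon,\qquad
\Big|\sum_iw_ix(\beta_i)-\frac u{2r}\Big|\le\epsilon .
\end{equation}
Let $I=\{i:w_i\ge\kappa/16\}$. The weights outside $I$ form two geometric tails, each
of sum at most $\frac1{16}\sum_{i=0}^N\kappa\alpha^i$. Hence
$\sum_{i\notin I}w_i\le\frac18$.

We construct two maps on $\Sigma$. By \eqref{sec}, at most
$J=\lfloor32\epsilon/\kappa\rfloor$ indices $i\in I$ have $\tau(\beta_i)\le\frac12$.
So for each $u$, the set $\Lambda_t(B(u))$ takes at most $J+1$ values as $t$ runs over
$(0,\frac12)$. Assign to the subsets $\Lambda$ of $I\times Z$ distinct vectors
$v(\Lambda)\in\R^{2J+2}$ of the form $(1,s,\dots,s^{2J+1})$. Any $2J+2$ or fewer of
them are linearly independent. The first map is
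\[
\Theta(u)=\int_0^{1/2}v\big(\Lambda_t(B(u))\big)\,dt .
\]
It is continuous, because the set of $t$ with $\Lambda_t(B)\ne\Lambda_t(B')$ has
measure at most $\sum_{i,z}|\varphi_z(\beta_i)-\varphi_z(\beta_i')|$.

For the second map, let $k=\lceil r/2\rceil$, let $\vartheta(u)$ be the $k$th largest
of the numbers $|u_j|$, and put
\[
\Xi(u)=\big((|u_j|-\vartheta(u))_+\,u_j\big)_{j\le r}.
\]
This map is odd and continuous, and $\Xi(u)$ has at most $p(k-1)$ nonzero coordinates.
Let $R$ be a $p(k-1)\times pr$ Vandermonde matrix with distinct nodes. Then
$R\,\Xi(u)=0$ implies $\Xi(u)=0$. This forces $\vartheta(u)=1$, and so $|u|^2\ge r/2$.

We have $2J\le pr/4$, $3\le pr/4$ and $p(k-1)\le pr/2$. Hence $2J+2+p(k-1)<pr$. By
Theorem \ref{top}(iii), the odd map $u\mapsto(\Theta(u)-\Theta(-u),R\,\Xi(u))$
vanishes at some $u\in\Sigma$. Write $B(u)=(\beta_i)$ and $B(-u)=(\beta_i')$. By linear
independence, $\Lambda_t(B(u))=\Lambda_{t'}(B(-u))$ for some $t,t'\in(0,\frac12)$. So
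for each $i\in I$, either $\varphi_z(\beta_i)$ and $\varphi_z(\beta_i')$ are positive
for the same $z$, or $\tau(\beta_i),\tau(\beta_i')\le\frac12$. In both cases
\[
|x(\beta_i)-x(\beta_i')|\le(1-\tau(\beta_i))+(1-\tau(\beta_i')).
\]
Using \eqref{sec} for $u$ and for $-u$, we obtain
\[
\Big|\frac ur-\sum_{i\notin I}w_i\big(x(\beta_i)-x(\beta_i')\big)\Big|\le4\epsilon .
\]
Take the inner product with $u$. We have $r/2\le|u|^2\le r$. Also
$|\langle u,x(\beta)\rangle|\le1$ for every $\beta$, because $x(\beta)$ has at most one
nonzero block. Therefore $\frac12-\frac14\le4\epsilon\sqrt r$, which proves
\eqref{goal}.
\epf

We can now state and prove the main theorem.

\begin{theorem}\label{main}
Let $f:D\to V$ be continuous.

(a) $\varepsilon(f)\to0$ as $N\to\infty$ and $\alpha\to1$, in any manner.

(b) If $\dim V=m$, then for all $N$ and $\alpha$,
\[
\varepsilon(f)\le(m+1)\kappa\delta .
\]
There is no norm for which $m+1$ can be replaced by a number less than $m-1$.

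(c) If $D$ lies in the unit ball of $\R^p$, $V$ is a Hilbert space and $f$ is
$1$-Lipschitz, then for all $p$, $N$ and $\alpha$,
\[
\varepsilon(f)\le C\min(1,p\kappa)^{\frac{p+2}{3p}} .
\]
If $D$ is the unit ball and $\dim V=\infty$, then for all $p$, $N$ and $\alpha$ some
such $f$ has
\[
\varepsilon(f)\ge\varepsilon_0(f)\ge C^{-1}\min(1,p\kappa)^{\frac{p+2}{3p}} .
\]
\end{theorem}

\pf For each upper bound we apply Lemma \ref{transfer} with values of $\gamma$ and
$\Gamma$ that do not depend on $S$, and then let $\eta\downarrow0$.

(a) Fix $\eta'>0$. Let $\psi'$ be the map $\psi$ constructed for $\eta'$ and $f$, on a
set of $m$ points, say. Take $a=\psi'|_S$. If $\lambda[a]=\lambda'[a]$, then by
\eqref{net} both $\lambda[f]$ and $\lambda'[f]$ are within $\eta'$ of
$(\lambda[a])[f]$. Hence $\varepsilon(f)\le2\eta'+(m+1)\kappa\delta$. Let $\kappa\to0$
and then $\eta'\to0$.

(b) Take $a=f|_S$, $\gamma=0$ and $\Gamma=m\kappa\delta$. The second assertion follows
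from Lemma \ref{lowfin} with $\zeta$ close to $1$.

(c) The lower bound is Lemma \ref{lowhil}. A constant $\sigma$ and the straight line
homotopy give $\varepsilon(f)\le\delta\le2$, which settles the upper bound when
$p\kappa>1$. Now let $\omega=p\kappa\le1$. Take $a:S\to\R^{3m}$ from Lemma
\ref{gelfand}, and take the costs from Lemma \ref{order} with $3m$ in place of $m$.
We obtain
\[
\varepsilon(f)\le Cm^{-1/p}\big(\sqrt{p/m}+\kappa m\big)\qquad\text{for every }m\ge1 .
\]
Choose $m=\lceil p\,\omega^{-2/3}\rceil$. Then $\sqrt{p/m}\le\omega^{1/3}$,
$\kappa m\le2\omega^{1/3}$ and $m^{-1/p}\le\omega^{2/(3p)}$.
\epf

\section{The Least Mean Square criterion}

Theorem \ref{main} does not involve a loss, so it applies to all Lipschitz losses at
once. Let $\cR:Q\to\R$ be $1$-Lipschitz. Write $Q_r=\{y\in Q:\cR(y)\le r\}$ and
$\Omega_r=\{B\in D^n:\cR(F(B))\le r\}$.

\begin{corollary}\label{loss}
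Let $\epsilon>\varepsilon(f)$, and let $\sigma,H$ make $F$ an $\epsilon$-equivalence.

(i) For every $r$, $F$ maps $\Omega_r$ to $Q_r$ and $\sigma$ maps $Q_r$ to
$\Omega_{r+\epsilon}$. The two composites are homotopic to the inclusions
$\Omega_r\subset\Omega_{r+\epsilon}$ and $Q_r\subset Q_{r+\epsilon}$.

(ii) If $\cR$ is also convex, there is a contraction $\Psi_t$ of $D^n$ to a point
$B^\circ$ such that
\[
\cR(F(B^\circ))\le\min_Q\cR+\epsilon,\qquad
\cR(F(\Psi_t(B)))\le\cR(F(B))+\epsilon\quad\text{for all }B,t .
\]
In particular, every nonempty $\Omega_r$ contracts to a point inside
$\Omega_{r+\epsilon}$.
\end{corollary}

\pf (i) Use the homotopy $H$ in $D^n$ and the straight line homotopy from $y$ to
$F(\sigma(y))$ in $Q$. Both move the output, and hence the loss, by at most $\epsilon$.

(ii) Let $y^*$ minimize $\cR$ on $Q$, and put $B^\circ=\sigma(y^*)$. Follow $H$, and
then the path $\sigma((1-t)F(B)+ty^*)$. On this path the loss is at most
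$(1-t)\cR(F(B))+t\cR(y^*)+\epsilon$, by convexity.
\epf

Now let $(X,Y)$ be a random input-output pair with $E|Y|^2<\infty$. Let $V$ be the
$L^2$ space of the law of $X$, and let $f(\beta)=f_\beta(\cdot)\in V$. The root mean
square error $\cR(y)=(E|Y-y(X)|^2)^{1/2}$ is convex and $1$-Lipschitz. Suppose that
$D$ lies in the unit ball and that
\[
E|f_\beta(X)-f_{\beta'}(X)|^2\le L^2|\beta-\beta'|^2
\]
for some $L>0$. By Theorem \ref{main}(c), Corollary \ref{loss}(ii) holds with
\[
\epsilon=CL\min(1,p\kappa)^{\frac{p+2}{3p}}\le CL\,(p\kappa)^{1/3}.
\]
This covers the population error, and also the empirical error for any sample size.
With equal weights, a width of order $pL^3/\epsilon^3$ suffices for a given
$\epsilon$. For example, consider ReLU units $f_\beta(x)=v(\langle u,x\rangle+u_0)_+$
with $\beta=(v,u,u_0)$ and $x\in\R^d$. If $E\langle u,X\rangle^2\le|u|^2$ for all $u$,
then $p=d+2$ and we may take $L=2$.

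In the model of \cite{BP}, $Y$ is $f_{\beta^*}(X)$ plus independent centred noise. The
excess mean square error is then $\|F(B)-f(\beta^*)\|^2$, and we may take
$\cR(y)=\|y-f(\beta^*)\|$. Hence the set of all global minimizers contracts to a point
through networks whose excess mean square error is at most $\epsilon^2$.

\begin{remark}
The slack $\epsilon$ cannot be removed at any finite width. Let $Y=0$ and
$f_\beta(x)=q(\beta)$, where $q\ge0$ has a strict local minimum at $\beta^0$ that is
not global. Then $(\beta^0,\dots,\beta^0)$ is a strict local minimum of the error, and
is not global, for all $N$ and $\alpha$. So the possibility raised in \cite{BP}, that
all local minima become global at large width, fails in this generality. Corollary
\ref{loss} bounds the depth of such minima. Two limits of our results should be
noted. The paths we construct are not claimed to be trajectories of SGD. Also, the
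lower bounds concern $\varepsilon(f)$ for the worst unit $f$, and we do not know the
best slack in Corollary \ref{loss}(ii) for a fixed convex loss or a fixed activation.
\end{remark}

\end{document}
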